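\documentclass{article}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LN}{\mathcal{L}^{(N)}}
\newcommand{\muN}{\mu^{(N)}}
\newcommand{\muprod}{\mu_*^{\otimes N}}

\title{\Large Sharp Particle Approximation Error for Mean-Field Neural Networks}
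\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient descent on a two-layer network with $N$ neurons is a particle approximation of an entropy-regularized convex problem over probability distributions. \citet{nitanda2024} proved that the two optimal values differ by at most $LR^2/(2N)$, where $L$ is the smoothness of the loss and $R^2$ bounds the second moment of a neuron. We determine the size of this gap. Let $\lambda$ be the temperature and $\Sigma$ the covariance of the neuron outputs at the mean-field solution. For the squared loss and neurons whose outputs have diameter $D$, the gap equals $\frac{\lambda}{2N}\log\det(I+L\Sigma/\lambda)$ up to a factor in $[e^{-\epsilon},1+\epsilon]$, where $\epsilon=LD^2/(\lambda N)$. This holds for every width, temperature, dimension, and sample size. The upper bound holds for all smooth convex losses, has a form that stays effective as $\lambda\to0$, and extends to unbounded neurons in a version that contains the earlier bound. As an application, we show that $k$ neurons are within $O(k^2/N^2)$ of independent mean-field samples in KL-divergence. The constant is polynomial in $1/\lambda$ and involves no logarithmic Sobolev constant.
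\end{abstract}

\section{Introduction}\label{sec:intro}
We study the objective
\begin{equation}\label{eq:objective}
 \cL(\mu)=F(\mu)+\lambda\Ent(\mu),\qquad \mu\in\cP_2(\bR^d),
\end{equation}
where $F(\mu)$ is the regularized empirical risk of an infinitely wide two-layer network $h_\mu=\bE_{X\sim\mu}[h(X,\cdot)]$, $\Ent$ is the negative entropy, and $\lambda>0$ is the temperature. The Wasserstein gradient flow of \eqref{eq:objective} is the \emph{mean-field Langevin dynamics} (MFLD) \citep{mei2018,hu2021}. Under a logarithmic Sobolev inequality (LSI), it approaches the minimizer $\mu_*$ exponentially fast \citep{nitanda2022,chizat2022}.

A network of width $N$ trained with noise minimizes a different objective $\LN$, whose minimizer $\muN_*$ is a Gibbs distribution on $\bR^{dN}$. The cost of finite width is therefore the \emph{particle approximation error}
\begin{equation}\label{eq:gap}
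 \Delta_N=\frac1N\LN(\muN_*)-\cL(\mu_*),
\end{equation}
which no amount of training removes. The estimates of \citet{chen2022} and \citet{suzuki2023} for $\Delta_N$ contain an inverse LSI constant, which may be exponentially large in $1/\lambda$. \citet{nitanda2024} eliminated that constant and obtained $\Delta_N\le LR^2/(2N)$. Error terms of this type were then established for heterogeneous particles \citep{chewi2024} and along the dynamics \citep{nitanda2025}.

The quantity $LR^2/(2N)$ is the Monte Carlo error of $N$ \emph{independent} neurons. Trained neurons, however, compensate for each other's errors, and the only charge for doing so is entropy, which is cheap when $\lambda$ is small. Laplace's method describes this effect in the limit $N\to\infty$ with the data and $\lambda$ held fixed \citep{bolthausen1986}. The limit does not tell us how wide the network has to be, nor what happens when $\lambda$ decreases or the sample size grows with $N$. We answer these questions with explicit inequalities.

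\subsection{Contributions}
Let $\Sigma$ be the normalized covariance matrix of the outputs of a neuron $X\sim\mu_*$ on the $n$ training inputs, so that $\tr\Sigma\le R^2$. Let $D$ bound the diameter of these outputs. Put $\Gamma(s)=\log\det(I+L\Sigma/s)$ and $\kappa=LD^2/\lambda$.
\begin{itemize}
\item For every smooth convex loss and all $N$ and $\lambda$, we prove (Theorem~\ref{thm:main})
\[
 \Delta_N\le\frac{\lambda+LD^2/N}{2N}\,\Gamma\Big(\lambda+\frac{3LD^2}{4N}\Big).
\]
For a fixed data set this is $\tilde O(\lambda/N+1/N^2)$, compared with the earlier $O(1/N)$. Theorem~\ref{thm:unbounded} removes the boundedness of neurons and includes the main theorem of \citet{nitanda2024} as a special case.
\item We prove a matching lower bound (Theorem~\ref{thm:main}). For the squared loss, the two bounds determine $\Delta_N$ up to relative error $\kappa/N$, whatever $d$ and $n$ are. The resulting requirement $N\gtrsim\kappa$ is optimal up to a logarithm.
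\item For the squared loss, we deduce that the law of $k$ neurons is within $k(k-1+3\kappa)\Gamma(\lambda)/N^2$ of $\mu_*^{\otimes k}$ in KL-divergence (Theorem~\ref{thm:chaos}). Theorem~\ref{thm:chaos_general} gives the rate $k^2/N^2$ for losses with a Lipschitz second derivative, such as the logistic loss. This rate is known in other settings \citep{lacker2022,renwang2024}; the new point is that the constants are LSI-free and polynomial in $1/\lambda$.
\end{itemize}

The upper bound is proved by drawing neurons one at a time. After each draw, the sampling distribution is tilted so that the remaining neurons tend to cancel the error just made. Because the tilt is linear, the sampling distributions form a martingale, and both the risk and the entropy become sums of one-step contributions. The lower bound uses Fourier analysis. The two bounds are so close that little free energy is left over for biasing or correlating a few neurons, and this yields the $k^2/N^2$ rate. Section~\ref{sec:outline} presents these steps and the origins of the tools.

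\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The set $\cP_2(\bR^d)$ consists of the distributions with finite second moment. We use $\Ent(\mu)=\int\log\frac{\rd\mu}{\rd x}\,\rd\mu$ and $\KL(\nu\|\mu)=\int\log\frac{\rd\nu}{\rd\mu}\,\rd\nu$. A configuration $\vx=(x^1,\dots,x^N)$ has empirical measure $\mu_\vx=\frac1N\sum_i\delta_{x^i}$. For a law $P$ on $\bR^{dN}$, $P_{1:k}$ is the law of the first $k$ particles and $P_1=P_{1:1}$. We call $P$ exchangeable if it is invariant under permutations of the particles. The notation $\tilde O$ hides logarithmic factors.

\section{Preliminaries}
This section fixes the model and states the results with which ours should be compared.

\subsection{Problem setting}
Given data $(z_j,y_j)_{j=1}^n$, a loss $\ell$, and $\lambda'>0$, write $\ell_j=\ell(\cdot,y_j)$ and
\[
 F(\mu)=F_0(\mu)+\lambda'\bE_\mu\|X\|^2,\qquad F_0(\mu)=\frac1n\sum_{j=1}^n\ell_j(h_\mu(z_j)).
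\]
The following two assumptions are in force throughout.

\begin{assumption}\label{as:opt}
The losses are differentiable, and $\cL$ has a minimizer $\mu_*\in\cP_2(\bR^d)$ that satisfies the optimality condition
\[
 \frac{\rd\mu_*}{\rd x}(x)\propto\exp\Big(-\frac1\lambda\Big[\frac1n\sum_{j=1}^n\ell_j'(a_j)h(x,z_j)+\lambda'\|x\|^2\Big]\Big),\qquad a_j=h_{\mu_*}(z_j).
\]
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\ell_j$ is convex with $L$-Lipschitz derivative, where $L>0$, and $\bE_{\mu_*}[h(X,z_j)^2]\le R^2$ for all $j$.
\end{assumption}

Both follow from the hypotheses of \citet[Theorem 1]{nitanda2024}. We define the centered feature map, its covariance, and the associated log-determinant by
\[
 \phi(x)=\frac1{\sqrt n}\big(h(x,z_j)-a_j\big)_{j=1}^n,\qquad
 \Sigma=\bE_{\mu_*}[\phi\phi^\top],\qquad
 \Gamma(s)=\log\det\Big(I+\frac Ls\Sigma\Big).
\]
The eigenvalues of $\Sigma$ are denoted by $\sigma_1\ge\dots\ge\sigma_n$. The function $\Gamma$ is an effective dimension, of the same form as the information gain in Gaussian process regression. It satisfies
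\begin{equation}\label{eq:trace}
 s\Gamma(s)\le L\tr\Sigma\le LR^2 .
\end{equation}
Several results also use bounded neurons.

\begin{assumption}\label{as:bounded}
There is $D>0$ with $\|\phi(x)-\phi(x')\|\le D$ for all $x,x'\in\bR^d$.
\end{assumption}

If $|h|\le R$, one may take $D=2R$. Under Assumption~\ref{as:bounded} we abbreviate
\[
 \kappa=\frac{LD^2}{\lambda},\qquad \epsilon=\frac\kappa N,\qquad \gamma=\lambda+\frac{3LD^2}{4N}.
\]
Since $2\tr\Sigma=\bE\|\phi(X)-\phi(X')\|^2$ for independent $X,X'\sim\mu_*$, we have $\tr\Sigma\le D^2/2$ and $\Gamma(\lambda)\le\kappa/2$.

\subsection{Mean-field Langevin dynamics and finite-particle approximation}\label{sec:prior}
In continuous time, noisy gradient descent on $N$ neurons is the diffusion
\begin{equation}\label{eq:mfld}
 \rd\vX_t=-N\nabla_\vx F(\mu_{\vX_t})\,\rd t+\sqrt{2\lambda}\,\rd\mathbf W_t,\qquad \muN_t=\mathrm{Law}(\vX_t),
\end{equation}
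driven by a standard Brownian motion in $\bR^{dN}$. Its stationary law $\muN_*\propto\exp(-NF(\mu_\vx)/\lambda)$ minimizes $\LN(P)=N\bE_P[F(\mu_\vX)]+\lambda\Ent(P)$. For any law $P$, the total error splits into the particle approximation error and an optimization error:
\begin{equation}\label{eq:split}
 \frac1N\LN(P)-\cL(\mu_*)=\Delta_N+\cE(P),\qquad \cE(P)=\frac\lambda N\KL(P\|\muN_*).
\end{equation}

The benchmark for the first term is Theorem 1 of \citet{nitanda2024}:
\begin{equation}\label{eq:nitanda}
 \frac\lambda N\KL(\muN_*\|\muprod)\le\Delta_N\le\frac{LR^2}{2N}.
\end{equation}
Its proof evaluates $\LN$ at $\muprod$, and in fact gives $L\tr\Sigma/(2N)$. \citet{chewi2024} also test with a product measure, and estimate the variance for Lipschitz neurons. \citet{nitanda2025} obtain an error of order $LR^2/N$ along \eqref{eq:mfld} with a better rate in time.

Determinants are familiar from the asymptotic theory. For a fixed regular model, Laplace's method gives $N\Delta_N\to\frac\lambda2\log\det(I+H\Sigma/\lambda)$ with $H=\mathrm{diag}(\ell_j''(a_j))$; see \citet{bolthausen1986}. \citet{sharrock2026} expand the one-particle marginal in the same regime, find that its KL-divergence from $\mu_*$ is of order $N^{-2}$, and use the determinant to correct the bias. Their expansions are stated as $N\to\infty$ for a fixed model. For logarithmic, Riesz, and Coulomb interactions, $N$-uniform partition function bounds and determinant limits appear in \citet{delgadino2026} and \citet{wangzhao2026}. To our knowledge, a comparison with the determinant whose relative error depends only on $LD^2/(\lambda N)$ has not been available.

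For $k$ particles, \eqref{eq:nitanda} and the superadditivity of relative entropy give a KL-divergence of $O(k/(\lambda N))$. \citet{lacker2022} showed that the optimal order is $k^2/N^2$ for pair interactions at high temperature. \citet[Theorem 1]{renwang2024} reached all temperatures for convex pair energies, which include the squared loss. Their constant contains at least the fourth power of an inverse LSI constant. \citet{arnese2026} treat non-pairwise dynamics, uniformly in time under strong displacement convexity. Thus, for neural networks at low temperature, the explicit bounds have offered either the optimal rate in $N$ or independence of the LSI constant, but not both.

\section{Main results}
We first bound $\Delta_N$ from both sides, and then turn to marginals and to the dynamics.

\subsection{Log-determinant particle approximation error for mean-field neural networks}

\begin{theorem}\label{thm:main}
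Under Assumptions~\ref{as:opt}--\ref{as:bounded}, the following hold for all $N\ge1$ and $\lambda>0$.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:upper}
 \frac\lambda N\KL(\muN_*\|\muprod)\le\Delta_N\le(1+\epsilon)\frac{\lambda}{2N}\Gamma(\gamma)\le\frac{2\gamma}{3N}\Gamma(\gamma).
\end{equation}
\item If, for some $0<L_0\le L$, each $\ell_j$ is $L_0$-strongly convex on an interval containing the range of $h(\cdot,z_j)$, then
\begin{equation}\label{eq:lower}
 \Delta_N\ge\frac{L_0}{L}\,e^{-\epsilon}\frac{\lambda}{2N}\Gamma(\lambda).
\end{equation}
\end{enumerate}
In particular, for the squared loss $\ell(a,y)=\frac L2(a-y)^2$,
\begin{equation}\label{eq:twosided}
 e^{-\kappa/N}\,\frac{\lambda\Gamma(\lambda)}{2N}\le\Delta_N\le\Big(1+\frac\kappa N\Big)\frac{\lambda\Gamma(\lambda)}{2N}.
\end{equation}
\end{theorem}

To compare with \eqref{eq:nitanda}, consider an eigendirection of $\Sigma$ with variance $\sigma$. Independent neurons pay $L\sigma/(2N)$ in this direction. For $N\gg\kappa$, trained neurons pay only $\frac{\lambda}{2N}\log(1+L\sigma/\lambda)$, which is much smaller when $L\sigma\gg\lambda$. Likewise, once $N\ge\kappa$, the bound on $\KL(\muN_*\|\muprod)$ becomes $\Gamma(\lambda)$ instead of $LR^2/(2\lambda)$. For fixed $n$ it grows only logarithmically in $1/\lambda$. The logistic loss is strongly convex on bounded intervals, so its error is also determined, up to a factor of order $L/L_0$, when $N\ge\kappa$.

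For $N<\kappa$, the bound \eqref{eq:upper} behaves as if the temperature were of order $LD^2/N$. This gives rates faster than $1/N$ at low temperature.

\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{as:opt}--\ref{as:bounded},
\[
 \Delta_N\le\frac{2n\gamma}{3N}\log\Big(1+\frac{LR^2}{n\gamma}\Big).
\]
If moreover $\sigma_j\le Aj^{-b}$ for all $j$, with $b>1$, then regardless of $n$,
\[
 \Delta_N\le\frac{2\pi(LA)^{1/b}}{3\sin(\pi/b)}\cdot\frac{\gamma^{1-1/b}}{N}.
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:upper}. The first claim follows from concavity of the logarithm and $\tr\Sigma\le R^2$. For the second, $\Gamma(\gamma)\le\int_0^\infty\log(1+LAt^{-b}/\gamma)\,\rd t=(LA/\gamma)^{1/b}\pi/\sin(\pi/b)$.
\end{proof}

Although $\Sigma$ depends on $\lambda$, the decay condition can be checked without knowing $\mu_*$. For example, neurons $\tanh(x^\top z)$ with inputs in $[0,1]^d$ satisfy $\Delta_N=O\big(N^{-1}(\lambda+N^{-1})^{2/(d+2)}\big)$, uniformly in $n$ and $\lambda\le1$ (Appendix~\ref{app:examples}).

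The shift in temperature is necessary. Appendix~\ref{app:examples} gives, for every odd $N$ and every $\lambda$, a squared-loss model with $n=1$ and $\Delta_N\ge LD^2/(9N^2)$. In that model, \eqref{eq:upper} is tight up to a factor $O(\log(1+N))$ for $N\le\kappa$. Moreover, the Laplace value $\lambda\Gamma(\lambda)/(2N)$ is too small by a diverging factor when $N\ll\kappa/\log\kappa$.

The next result needs no boundedness.

\begin{theorem}\label{thm:unbounded}
Suppose Assumptions~\ref{as:opt} and \ref{as:smooth} hold. For $r\ge0$, let
\[
 \Sigma_r=\bE_{\mu_*}\big[\phi\phi^\top\one_{\|\phi\|\le r}\big],\qquad
 \tau_r=\bE_{\mu_*}\big[(\|\phi\|+r)^2\one_{\|\phi\|>r}\big].
\]
Then, for all $N\ge1$, $\lambda>0$, and $r\ge0$,
\[
 \frac\lambda N\KL(\muN_*\|\muprod)\le\Delta_N
 \le\frac{\lambda+4Lr^2/N}{2N}\log\det\Big(I+\frac{L\Sigma_r}{\lambda+3Lr^2/N}\Big)+\frac{L\tau_r}{2N}.
\]
\end{theorem}

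At $r=0$ the right-hand side is $L\tr\Sigma/(2N)$, which recovers \eqref{eq:nitanda}. At $r=N^{1/4}$ it is at most $(\lambda\Gamma(\lambda)+o(1))/(2N)$, using only second moments. If $\bE_{\mu_*}e^{\|\phi\|^2/s^2}\le2$, then the choice $r^2=2s^2\log(1+N)$ gives
$\tau_r\le4\bE_{\mu_*}[\|\phi\|^2e^{(\|\phi\|^2-r^2)/(2s^2)}]\le8s^2/N$.
Hence \eqref{eq:upper} holds for sub-Gaussian neurons with $D^2=8s^2\log(1+N)$, up to an additive term $4Ls^2/N^2$.

\subsection{Application: propagation of chaos and finite-particle dynamics}

\subsubsection{Sharp propagation of chaos without LSI constants}
For the squared loss, the near equality in \eqref{eq:twosided} controls the marginals of every exchangeable near-minimizer of $\LN$.

\begin{theorem}\label{thm:chaos}
Suppose Assumptions~\ref{as:opt}--\ref{as:bounded} hold with $\ell(a,y)=\frac L2(a-y)^2$. For every exchangeable $P\in\cP_2(\bR^{dN})$ and $1\le k\le N$,
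\begin{align}
 \KL(P_{1:k}\|\mu_*^{\otimes k})&\le\frac{k(k-1+3\kappa)}{N^2}\Gamma(\lambda)+\frac{2k}{\lambda}\cE(P),\label{eq:chaos}\\
 \cL(P_1)-\cL(\mu_*)&\le\frac{3LD^2}{N^2}\Gamma(\lambda)+2\cE(P).\label{eq:marginal}
\end{align}
For $P=\muN_*$, the terms containing $\cE(P)$ vanish.
\end{theorem}

Since $\Gamma(\lambda)\le\kappa/2$, the constant in the first term of \eqref{eq:chaos} is at most quadratic in $1/\lambda$. No derivative of $h$ and no functional inequality for $\mu_*$ enters. Other losses admit the same rate with a larger constant, which is still polynomial.

\begin{theorem}\label{thm:chaos_general}
Suppose Assumptions~\ref{as:opt} and \ref{as:smooth} hold, each $\ell_j$ has an $L'$-Lipschitz second derivative, and $|h(x,z_j)-h(x',z_j)|\le D$ for all $x,x',j$. Put $G=1+\Gamma(\lambda)$. There is a universal constant $C$ such that, for $1\le k\le N$,
\[
 \KL\big((\muN_*)_{1:k}\,\big\|\,\mu_*^{\otimes k}\big)\le C\Big(\frac{LD^2+L'D^3}{\lambda}\Big)^2\,\frac{Gk(k+G)}{N^2}.
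\]
\end{theorem}

\subsubsection{Convergence of the dynamics and sampling from $\mu_*$}
An LSI is needed only for the speed of optimization.

\begin{assumption}\label{as:lsi}
The drift in \eqref{eq:mfld} is Lipschitz, and there is $\bar\alpha>0$ such that $\KL(P\|\muN_*)\le\frac1{2\bar\alpha}\bE_P\|\nabla\log(\rd P/\rd\muN_*)\|^2$ for all $P$ with a smooth relative density.
\end{assumption}

Conditions under which $\bar\alpha$ is independent of $N$ are given by \citet{chewi2024} and \citet{wang2024}.

\begin{corollary}\label{cor:dynamics}
Under Assumptions~\ref{as:opt}--\ref{as:lsi}, the dynamics \eqref{eq:mfld} satisfies
\[
 \frac1N\LN(\muN_t)-\cL(\mu_*)\le\frac{\lambda+LD^2/N}{2N}\Gamma(\gamma)+e^{-2\bar\alpha\lambda t}\cE(\muN_0).
\]
For the squared loss and an exchangeable initial law, the law $\muN_{t,1}$ of one neuron satisfies
\[
 \lambda\KL(\muN_{t,1}\|\mu_*)\le\cL(\muN_{t,1})-\cL(\mu_*)\le\frac{3LD^2}{N^2}\Gamma(\lambda)+2e^{-2\bar\alpha\lambda t}\cE(\muN_0).
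\]
\end{corollary}
\begin{proof}
The LSI implies the usual entropy decay $\cE(\muN_t)\le e^{-2\bar\alpha\lambda t}\cE(\muN_0)$, and \eqref{eq:mfld} preserves exchangeability. The first claim follows from \eqref{eq:split} and \eqref{eq:upper}. The second follows from \eqref{eq:marginal} and identity \eqref{eq:id1} below.
\end{proof}

To reach $\sqrt{\KL(\muN_{t,1}\|\mu_*)}\le\delta$ at large times, it is therefore enough to take $N\ge\sqrt{6\kappa\Gamma(\lambda)}/\delta$. This is always $O(1/(\lambda\delta))$, and it is $\tilde O(1/(\sqrt\lambda\,\delta))$ for fixed $n$. The corresponding width in \citet[Corollary 1]{nitanda2024} is $O(1/(\lambda\delta^2))$. Both \eqref{eq:split} and Theorem~\ref{thm:chaos} apply to arbitrary exchangeable laws, so any bound on $\cE$ for a time discretization can be inserted in the same way.

\section{Proof outline and key results}\label{sec:outline}
Here we derive Theorems~\ref{thm:main}--\ref{thm:chaos} from three propositions. The propositions and Theorem~\ref{thm:chaos_general} are proved in Appendix~\ref{app:proofs}.

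We start from the Bregman representation of \citet[Proposition 1]{nitanda2024}. Put $S_k=\sum_{i=1}^k\phi(X^i)$ and
\[
 B(u)=\frac1n\sum_{j=1}^n\big[\ell_j(a_j+\sqrt n\,u_j)-\ell_j(a_j)-\ell_j'(a_j)\sqrt n\,u_j\big],\qquad u\in\bR^n.
\]
The function $B$ is convex, $\nabla B$ is $L$-Lipschitz, and $0\le B(u)\le\frac L2\|u\|^2$. The upper bound is an equality for the squared loss. By the optimality condition,
\[
 F(\nu)=\cL(\mu_*)+B(\bE_\nu\phi)-\lambda\int\log\frac{\rd\mu_*}{\rd x}\,\rd\nu .
\]
Using this for a general $\nu$ and for $\nu=\mu_\vx$, we obtain
\begin{align}
 \cL(\nu)-\cL(\mu_*)&=B(\bE_\nu\phi)+\lambda\KL(\nu\|\mu_*),\label{eq:id1}\\
 \frac1N\LN(P)-\cL(\mu_*)&=\bE_PB(S_N/N)+\frac\lambda N\KL(P\|\muprod).\label{eq:id2}
\end{align}
The Gibbs variational principle (Lemma~\ref{lem:gibbs}) then gives
\begin{equation}\label{eq:partition}
 \frac{N\Delta_N}{\lambda}=-\log\bE_{\muprod}e^{-\frac N\lambda B(S_N/N)},\qquad
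 \frac{\rd\muN_*}{\rd\muprod}=e^{\frac N\lambda(\Delta_N-B(S_N/N))}.
\end{equation}

To bound $\Delta_N$ from above, we need a law under which $S_N$ is small and whose entropy relative to $\muprod$ is also small. Its construction is the main step.

\begin{proposition}\label{prop:sampler}
Let $\beta>0$, and let $K\subset\bR^n$ be a nonempty compact convex set of diameter at most $D\ge0$. Put
\[
 \Sigma_K=\bE_{\mu_*}[\phi\phi^\top\one_{\phi\in K}],\qquad
 \tau_K=\bE_{\mu_*}\Big[\max_{v\in K}\|\phi-v\|^2\,\one_{\phi\notin K}\Big].
\]
There is a law $Q$ with bounded density with respect to $\muprod$ such that
\[
 \frac\beta2\bE_Q\|S_N\|^2+\KL(Q\|\muprod)
 \le\frac{1+\beta D^2}{2}\log\det\Big(I+\frac{\beta N\Sigma_K}{1+\frac34\beta D^2}\Big)+\frac{\beta N\tau_K}{2}.
\]
\end{proposition}

When $K$ contains the range of $\phi$, the construction is as follows. Start with $\nu_0=\mu_*$. Let $m_t$ and $C_t$ be the mean and covariance of $\phi$ under $\nu_t$. Draw $X^{t+1}\sim\nu_t$ and set
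\[
 \frac{\rd\nu_{t+1}}{\rd\nu_t}(x)=1-(\phi(x)-m_t)^\top\big[(\beta^{-1}+D^2)I+(N-1-t)C_t\big]^{-1}(\phi(X^{t+1})-m_t).
\]
The inverse matrix is the feedback gain of a linear-quadratic control problem, damped by $D^2$ to keep the density positive. This damping produces the shift in temperature.

Martingales of linear tilts are the basic device of stochastic localization; see \citet{cheneldan2022}. \citet{eldan2020} used them to decompose a measure at a log-determinant cost in entropy. We tilt with the opposite sign, in order to create negative correlations. Similar negative feedback occurs in survey sampling \citep{bondesson2008} and in the self-balancing walk of \citet{alweiss2021}. Without the entropy term, it is well known that compactness improves the Monte Carlo rate \citep{makovoz1996,dwivedi2024}. Proposition~\ref{prop:sampler} controls the error and the entropy together, with the optimal leading constant.

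The converse is an anti-concentration inequality. For a distribution $\nu$ on $\bR^d$, write $\Sigma_\nu$ for the covariance of $\phi$ under $\nu$.

\begin{proposition}\label{prop:fourier}
Under Assumption~\ref{as:bounded}, for every distribution $\nu$, integer $M\ge1$, $\beta>0$, and $v\in\bR^n$,
\[
 -\log\bE_{\nu^{\otimes M}}e^{-\frac\beta2\|S_M-v\|^2}\ge\frac{e^{-\beta D^2}}{2}\log\det(I+\beta M\Sigma_\nu).
\]
\end{proposition}

The proof borrows two classical tools from statistical mechanics. One is the sine-Gordon representation of a charge-symmetric gas, together with a Gaussian lower bound on its correlations; compare \citet{frohlich1978} and \citet{kennedy1983}. The other is integration by parts followed by Cauchy--Schwarz, as in \citet{mermin1967}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:unbounded}]
The inequality $\frac\lambda N\KL(\muN_*\|\muprod)\le\Delta_N$ follows from \eqref{eq:id2} and $B\ge0$. Set $\beta=L/(\lambda N)$. By \eqref{eq:id2} and $B(u)\le\frac L2\|u\|^2$, the law $Q$ of Proposition~\ref{prop:sampler} satisfies
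\[
 \Delta_N\le\frac\lambda N\Big(\frac\beta2\bE_Q\|S_N\|^2+\KL(Q\|\muprod)\Big).
\]
Taking $K=\{\|v\|\le r\}$ and $D=2r$ proves Theorem~\ref{thm:unbounded}. Under Assumption~\ref{as:bounded}, take instead the closed convex hull of $\phi(\bR^d)$. Then $\tau_K=0$, $\Sigma_K=\Sigma$, $\beta D^2=\epsilon$, and $\beta N/(1+\frac34\epsilon)=L/\gamma$. Since $\lambda(1+\epsilon)\le\frac43\gamma$, this proves \eqref{eq:upper}.

Under strong convexity, $B(S_N/N)\ge\frac{L_0}2\|S_N/N\|^2$. Apply \eqref{eq:partition} and Proposition~\ref{prop:fourier} with $\nu=\mu_*$, $M=N$, $v=0$, and $L_0/(\lambda N)$ in place of $\beta$. This gives $\Delta_N\ge e^{-\epsilon}\frac{\lambda}{2N}\log\det(I+L_0\Sigma/\lambda)$. Now \eqref{eq:lower} follows from
\begin{equation}\label{eq:concave}
 \log(1+cx)\ge c\log(1+x)\qquad(0\le c\le1,\ x\ge0).
\end{equation}
Finally, \eqref{eq:twosided} follows by taking $L_0=L$ and using $\Gamma(\gamma)\le\Gamma(\lambda)$.
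\end{proof}

For marginals, we apply Proposition~\ref{prop:fourier} with $\nu$ equal to a conditional law of one particle. We then need to know that lowering the determinant by changing $\nu$ has a cost in entropy.

\begin{proposition}\label{prop:stability}
Under Assumption~\ref{as:bounded}, every distribution $\nu$ satisfies
\[
 \log\det\Big(I+\frac L\lambda\Sigma_\nu\Big)\ge\frac{\Gamma(\lambda)}{1+\epsilon}-N\,\KL(\nu\|\mu_*).
\]
\end{proposition}

Like \citet{renwang2024}, we estimate increments of the marginal entropies. They do so through Fisher information and an LSI, whereas we compare free energies.

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
We may assume $\cE(P)<\infty$. Write $\Gamma=\Gamma(\lambda)$, $\beta=L/(\lambda N)$, and $H_i=\KL(P_{1:i}\|\mu_*^{\otimes i})$, with $H_0=0$. By \eqref{eq:split}, \eqref{eq:id2}, and \eqref{eq:twosided},
\begin{equation}\label{eq:budget}
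 \frac\beta2\bE_P\|S_N\|^2+H_N\le\frac{1+\epsilon}2\Gamma+\frac N\lambda\cE(P).
\end{equation}
In particular, all $H_i$ are finite. Fix $0\le i<N$ and put $M=N-i$. Let $P'$ be the conditional law of the last $M$ particles given the first $i$. By exchangeability, its one-particle marginals all equal the same random distribution $\nu$. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:chain}
 \bE\,\KL(\nu\|\mu_*)=H_{i+1}-H_i,\qquad
 H_N=H_i+M(H_{i+1}-H_i)+\bE\,\KL(P'\|\nu^{\otimes M}).
\end{equation}
Conditionally on the first $i$ particles, $S_i$ is a constant. For any $v\in\bR^n$, we therefore have
\begin{align}
 \frac\beta2\bE_{P'}\|S_N-v\|^2+\KL(P'\|\nu^{\otimes M})
 &\ge\frac{e^{-\epsilon}}2\log\det(I+\beta M\Sigma_\nu)\notag\\
 &\ge\frac{e^{-\epsilon}M}{2N}\Big(\frac\Gamma{1+\epsilon}-N\KL(\nu\|\mu_*)\Big)\notag\\
 &\ge\Big(1-2\epsilon-\frac iN\Big)\frac\Gamma2-\frac M2\KL(\nu\|\mu_*).\label{eq:conditional}
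\end{align}
The first line uses Lemma~\ref{lem:gibbs} and Proposition~\ref{prop:fourier}. The second uses \eqref{eq:concave} and Proposition~\ref{prop:stability}. The third uses $\prod_lc_l\ge1-\sum_l(1-c_l)$ for $c_l\in[0,1]$.

Take $v=0$, average \eqref{eq:conditional}, and combine it with \eqref{eq:budget} and \eqref{eq:chain}. The leading terms $\Gamma/2$ cancel, leaving
\[
 2H_i+M(H_{i+1}-H_i)\le b_i,\qquad b_i:=\frac{3\kappa+i}{N}\Gamma+\frac{2N}\lambda\cE(P).
\]
Since $H_i\ge0$, this implies $H_{i+1}\le(1-\frac1M)H_i+\frac{b_i}M$. If $H_i\le\frac iNb_i$, as is the case for $i=0$, then
\[
 H_{i+1}\le\frac{(M-1)i+N}{MN}\,b_i=\frac{i+1}Nb_i\le\frac{i+1}Nb_{i+1}.
\]
Induction yields $H_k\le\frac kNb_{k-1}$, which is \eqref{eq:chaos}.

For \eqref{eq:marginal}, take $i=0$, so that $\nu=P_1$, and put $m=\bE_\nu\phi$. Then
$\frac\beta2\bE_P\|S_N\|^2=\frac N\lambda B(m)+\frac\beta2\bE_P\|S_N-Nm\|^2$.
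Using \eqref{eq:conditional} with $v=Nm$, the same combination gives
\[
 \frac N\lambda B(m)+\frac N2\KL(P_1\|\mu_*)\le\frac{3\epsilon}2\Gamma+\frac N\lambda\cE(P).
\]
Multiply by $2\lambda/N$ and apply \eqref{eq:id1} and $B(m)\ge0$.
\end{proof}

\section*{Conclusion and Discussion}
The particle approximation error is governed by the log-determinant of the feature covariance. The trace appearing in earlier bounds is its high-temperature limit. For the squared loss and bounded neurons, this description has relative error at most $LD^2/(\lambda N)$, which is accurate enough to give sharp propagation of chaos without an LSI.

Some questions remain. For non-quadratic losses, our upper and lower bounds differ by the condition number $L/L_0$. For $N<\kappa$, we have shown tightness only in an example and up to a logarithm. Finally, the results reduce the required width but not the training time, which still depends on an LSI constant. The sampler in Proposition~\ref{prop:sampler} requires $\mu_*$ and serves only as a proof device.

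\begin{thebibliography}{99}\small
\bibitem[Alweiss et~al.(2021)]{alweiss2021} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem[Arnese and Lacker(2026)]{arnese2026} M.~Arnese and D.~Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
\bibitem[Bolthausen(1986)]{bolthausen1986} E.~Bolthausen. Laplace approximations for sums of independent random vectors. \emph{Probab. Theory Related Fields}, 72, 1986.
\bibitem[Bondesson and Thorburn(2008)]{bondesson2008} L.~Bondesson and D.~Thorburn. A list sequential sampling method suitable for real-time sampling. \emph{Scand. J. Statist.}, 35, 2008.
\bibitem[Chen et~al.(2022)]{chen2022} F.~Chen, Z.~Ren, and S.~Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050, 2022.
\bibitem[Chen and Eldan(2022)]{cheneldan2022} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
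\bibitem[Chewi et~al.(2024)]{chewi2024} S.~Chewi, A.~Nitanda, and M.~S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440, 2024.
\bibitem[Chizat(2022)]{chizat2022} L.~Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \emph{TMLR}, 2022.
\bibitem[Delgadino et~al.(2026)]{delgadino2026} M.~G. Delgadino, R.~Gvalani, and M.~Rosenzweig. Sharp mean-field estimates for diffusive log/Riesz gases in the Hilbert--Schmidt regime. arXiv:2609.02743, 2026.
\bibitem[Dwivedi and Mackey(2024)]{dwivedi2024} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{JMLR}, 25, 2024.
\bibitem[Eldan(2020)]{eldan2020} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
\bibitem[Fr\"ohlich and Park(1978)]{frohlich1978} J.~Fr\"ohlich and Y.~M. Park. Correlation inequalities and the thermodynamic limit for classical and quantum continuous systems. \emph{Comm. Math. Phys.}, 59, 1978.
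\bibitem[Hu et~al.(2021)]{hu2021} K.~Hu, Z.~Ren, D.~\v{S}i\v{s}ka, and \L.~Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57, 2021.
\bibitem[Kennedy(1983)]{kennedy1983} T.~Kennedy. Debye--H\"uckel theory for charge symmetric Coulomb systems. \emph{Comm. Math. Phys.}, 92, 1983.
\bibitem[Lacker(2022)]{lacker2022} D.~Lacker. Quantitative approximate independence for continuous mean field Gibbs measures. \emph{Electron. J. Probab.}, 27, 2022.
\bibitem[Makovoz(1996)]{makovoz1996} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85, 1996.
\bibitem[Mei et~al.(2018)]{mei2018} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115, 2018.
\bibitem[Mermin(1967)]{mermin1967} N.~D. Mermin. Absence of ordering in certain classical systems. \emph{J. Math. Phys.}, 8, 1967.
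\bibitem[Nitanda(2024)]{nitanda2024} A.~Nitanda. Improved particle approximation error for mean field neural networks. \emph{NeurIPS}, 2024.
\bibitem[Nitanda et~al.(2025)]{nitanda2025} A.~Nitanda, A.~Lee, D.~Tan Xing Kai, M.~Sakaguchi, and T.~Suzuki. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784, 2025.
\bibitem[Nitanda et~al.(2022)]{nitanda2022} A.~Nitanda, D.~Wu, and T.~Suzuki. Convex analysis of the mean field Langevin dynamics. \emph{AISTATS}, 2022.
\bibitem[Ren and Wang(2024)]{renwang2024} Z.~Ren and S.~Wang. Size of chaos for Gibbs measures of mean field interacting diffusions. arXiv:2411.14236, 2024.
\bibitem[Sharrock et~al.(2026)]{sharrock2026} L.~Sharrock, Y.~McLatchie, D.~T. Frazier, and J.~Knoblauch. Finite-particle bias correction for entropy-regularised mean-field optimisation. arXiv:2612.13331, 2026.
\bibitem[Suzuki et~al.(2023)]{suzuki2023} T.~Suzuki, D.~Wu, and A.~Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. \emph{NeurIPS}, 2023.
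\bibitem[Wang(2024)]{wang2024} S.~Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv preprint, 2024.
\bibitem[Wang and Zhao(2026)]{wangzhao2026} Z.~Wang and X.~Zhao. Uniform partition-function estimates for Coulomb modulated energy at all positive temperatures. arXiv:2609.00867, 2026.
\end{thebibliography}

\appendix
\part*{\Large Appendix}

\section{Omitted proofs}\label{app:proofs}

\subsection{Upper bound on the particle approximation error}

\begin{proof}[Proof of Proposition~\ref{prop:sampler}]
Let $\Omega=\{x:\phi(x)\in K\}$ and $p=\mu_*(\Omega)$. If $p=0$, take $Q=\muprod$. Then $\bE_Q\|S_N\|^2=N\tr\Sigma\le N\tau_K$, because a variance is at most the second moment about any point. From now on assume $p>0$, and set $a=\beta^{-1}+D^2$.

\emph{Step 1: construction.}
We define random distributions $\nu_t$, depending on $X^1,\dots,X^t$, that give mass $p$ to $\Omega$ and agree with $\mu_*$ outside $\Omega$. Let $\nu_0=\mu_*$. For $t=0,\dots,N-1$, put $k_t=N-1-t$ and
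\[
 c_t=\frac1p\int_\Omega\phi\,\rd\nu_t,\qquad
 \psi_t=(\phi-c_t)\one_\Omega,\qquad
 C_t=\int\psi_t\psi_t^\top\rd\nu_t,\qquad
 A_t=(aI+k_tC_t)^{-1}.
\]
Draw $X^{t+1}$ from $\nu_t$, and set
\[
 \xi_t=\psi_t(X^{t+1}),\qquad \nu_{t+1}(\rd x)=\big(1-\psi_t(x)^\top A_t\xi_t\big)\nu_t(\rd x).
\]
Since $K$ is closed and convex, $c_t\in K$. Hence $\|\psi_t\|\le D$ and
\begin{equation}\label{eq:tilt}
 |\psi_t(x)^\top A_t\xi_t|\le\frac{D^2}a=1-\frac1{\beta a}<1.
\end{equation}
Moreover, $\int\psi_t\,\rd\nu_t=0$ and $\psi_t$ vanishes outside $\Omega$. Thus $\nu_{t+1}$ is a probability distribution with the required properties.

Let $Q$ be the law of $(X^1,\dots,X^N)$, and let $\bE_t$ denote conditional expectation given $X^1,\dots,X^t$. By \eqref{eq:tilt}, the densities $\rho_t=\rd\nu_t/\rd\mu_*$ are bounded above and away from zero by deterministic constants. In particular, $\rd Q/\rd\muprod=\prod_t\rho_t(x^{t+1})$ is bounded. We also have
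\begin{equation}\label{eq:martingale}
 \bE_t\xi_t=0,\qquad\bE_t[\xi_t\xi_t^\top]=C_t,\qquad\bE_t[\rho_{t+1}(x)]=\rho_t(x).
\end{equation}

\emph{Step 2: the squared error.}
Put $m_t=\int\phi\,\rd\nu_t$ and $Y_t=S_t+(N-t)m_t$, so that $Y_0=0$ and $Y_N=S_N$. Since $\int\phi\psi_t^\top\rd\nu_t=C_t$, we have $m_{t+1}-m_t=-C_tA_t\xi_t$. Using $I-k_tC_tA_t=aA_t$, we obtain
\[
 Y_{t+1}-Y_t=\phi(X^{t+1})-m_t-k_tC_tA_t\xi_t=aA_t\xi_t+\zeta_t,\qquad
 \zeta_t:=(\phi-\psi_t)(X^{t+1})-m_t.
\]
Both summands have conditional mean zero, so $(Y_t)$ is a martingale. They are also conditionally orthogonal. Indeed, $\xi_t=0$ when $X^{t+1}\notin\Omega$, and $\zeta_t=c_t-m_t$ otherwise, so that $\bE_t[\zeta_t^\top A_t\xi_t]=(c_t-m_t)^\top A_t\bE_t\xi_t=0$. Bounding the variance of $\phi-\psi_t$ by its second moment about $c_t$ gives
\[
 \bE_t\|\zeta_t\|^2\le\int_{\Omega^c}\|\phi-c_t\|^2\rd\mu_*\le\tau_K.
\]
It follows that
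\begin{equation}\label{eq:energy}
 \bE_Q\|S_N\|^2\le a^2\sum_{t=0}^{N-1}\bE\tr(A_t^2C_t)+N\tau_K.
\end{equation}

\emph{Step 3: the entropy.}
By \eqref{eq:martingale}, $\bE_t\int\log\rho_t\,\rd\nu_{t+1}=\KL(\nu_t\|\mu_*)$. Hence
\[
 \bE\,\KL(\nu_{t+1}\|\mu_*)=\bE\,\KL(\nu_t\|\mu_*)+\bE\,\KL(\nu_{t+1}\|\nu_t).
\]
Together with the chain rule, this yields
\[
 \KL(Q\|\muprod)=\sum_{t=0}^{N-1}\bE\,\KL(\nu_t\|\mu_*)=\sum_{t=0}^{N-1}k_t\,\bE\,\KL(\nu_{t+1}\|\nu_t).
\]
Taylor's theorem gives $(1+u)\log(1+u)\le u+\frac{\beta a}2u^2$ whenever $1+u\ge1/(\beta a)$. By \eqref{eq:tilt}, we may apply this with $u=-\psi_t(x)^\top A_t\xi_t$. Integrating against $\nu_t$ gives $\KL(\nu_{t+1}\|\nu_t)\le\frac{\beta a}2\xi_t^\top A_tC_tA_t\xi_t$. Since $A_t$ and $C_t$ commute,
\begin{equation}\label{eq:entropy}
 \KL(Q\|\muprod)\le\frac{\beta a}2\sum_{t=0}^{N-1}k_t\,\bE\tr(A_t^2C_t^2).
\end{equation}

\emph{Step 4: summation.}
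We have $aA_t^2C_t+k_tA_t^2C_t^2=A_tC_t$. Therefore \eqref{eq:energy} and \eqref{eq:entropy} give
\begin{equation}\label{eq:total}
 \frac\beta2\bE_Q\|S_N\|^2+\KL(Q\|\muprod)\le\frac{\beta a}2\sum_{t=0}^{N-1}\bE\,g_{k_t}(C_t)+\frac{\beta N\tau_K}2,
\end{equation}
where $g_k(C)=\tr[C(aI+kC)^{-1}]$. Each $g_k$ is concave and nondecreasing on positive semidefinite matrices. For $k=0$ it is linear, and for $k\ge1$ it equals $(n-a\tr[(aI+kC)^{-1}])/k$.

Since $c_t$ is the mean of $\phi$ under $\nu_t(\cdot\mid\Omega)$, we have $C_t\preceq\int_\Omega(\phi-c_0)(\phi-c_0)^\top\rd\nu_t$. By \eqref{eq:martingale}, $\bE\rho_t(x)=1$, so $\bE C_t\preceq C_0$. Jensen's inequality now gives $\bE g_{k_t}(C_t)\le g_{k_t}(C_0)$.

A real random variable taking values in an interval of length $D$ has variance at most $D^2/4$. Thus every eigenvalue $\sigma$ of $C_0$ is at most $D^2/4$, and
\[
 \sum_{k=0}^{N-1}\frac\sigma{a+k\sigma}\le\int_{-1}^{N-1}\frac{\sigma\,\rd s}{a+s\sigma}
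 =\log\Big(1+\frac{N\sigma}{a-\sigma}\Big)\le\log\Big(1+\frac{\beta N\sigma}{1+\frac34\beta D^2}\Big).
\]
Sum over the eigenvalues and insert the result into \eqref{eq:total}. The claim follows because $C_0\preceq\Sigma_K$ and $\beta a=1+\beta D^2$.
\end{proof}

\subsection{Lower bound on the particle approximation error}

\begin{proof}[Proof of Proposition~\ref{prop:fourier}]
\emph{Step 1: Fourier representation.}
Let $\zeta=\phi(X)-\phi(X')$ for independent $X,X'\sim\nu$. Then $\zeta$ is symmetric, $\|\zeta\|\le D$, and $\bE[\zeta\zeta^\top]=2\Sigma_\nu$. Put $w(\theta)=\bE[1-\cos(\theta^\top\zeta)]$. The characteristic function $\varphi$ of $\phi(X)$ satisfies $|\varphi|^2=1-w\le e^{-w}$. With $\Theta\sim\mathcal N(0,\beta I)$,
\begin{equation}\label{eq:fourier}
 \bE_{\nu^{\otimes M}}e^{-\frac\beta2\|S_M-v\|^2}=\bE\big[e^{-\mathrm i\Theta^\top v}\varphi(\Theta)^M\big]\le Z(M/2),\qquad Z(t):=\bE e^{-tw(\Theta)}.
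\end{equation}
For $t\ge0$, let $\pi_t$ be the distribution with density proportional to $e^{-V_t}$, where $V_t(\theta)=\|\theta\|^2/(2\beta)+tw(\theta)$. Then
\begin{equation}\label{eq:derivative}
 -\frac{\rd}{\rd t}\log Z(t)=\int w\,\rd\pi_t,\qquad
 \nabla^2V_t\preceq J_t:=\beta^{-1}I+2t\Sigma_\nu.
\end{equation}

\emph{Step 2: a lower bound on cosines.}
The function $e^{-tw}$ is the characteristic function of a sum $Y$ of a Poisson$(t)$ number of independent copies of $\zeta$. Since $Y$ is symmetric, for every $u\in\bR^n$,
\begin{equation}\label{eq:cos}
 \int\cos(\theta^\top u)\,\rd\pi_t
 =\frac{\bE e^{-\beta\|Y+u\|^2/2}}{\bE e^{-\beta\|Y\|^2/2}}
 =e^{-\beta\|u\|^2/2}\,\frac{\bE\big[e^{-\beta\|Y\|^2/2}\cosh(\beta Y^\top u)\big]}{\bE e^{-\beta\|Y\|^2/2}}
 \ge e^{-\beta\|u\|^2/2}.
\end{equation}

\emph{Step 3: a lower bound on squared sines.}
For $u\ne0$, put $b=J_t^{-1}u$ and $q=u^\top J_t^{-1}u>0$, and let $\partial_b$ be the derivative in direction $b$. Since $w$ and its derivatives are bounded, $\pi_t$ has Gaussian tails and we may integrate by parts:
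\[
 q\int\cos(\theta^\top u)\,\rd\pi_t=\int\sin(\theta^\top u)\,\partial_bV_t\,\rd\pi_t,\qquad
 \int(\partial_bV_t)^2\rd\pi_t=\int\partial_b^2V_t\,\rd\pi_t\le b^\top J_tb=q.
\]
Cauchy--Schwarz and \eqref{eq:cos} give $\int\sin^2(\theta^\top u)\,\rd\pi_t\ge qe^{-\beta\|u\|^2}$. As $1-\cos s\ge\frac12\sin^2s$, we conclude that
\[
 \int\big(1-\cos(\theta^\top u)\big)\rd\pi_t\ge\frac{e^{-\beta\|u\|^2}}2\,u^\top J_t^{-1}u,
\]
which also holds for $u=0$. Averaging over $u=\zeta$ yields
\[
 \int w\,\rd\pi_t\ge\frac{e^{-\beta D^2}}2\tr(2\Sigma_\nu J_t^{-1})=\frac{e^{-\beta D^2}}2\,\frac{\rd}{\rd t}\log\det J_t.
\]
Integrate over $0\le t\le M/2$, and use \eqref{eq:derivative}, $Z(0)=1$, and \eqref{eq:fourier}.
\end{proof}

\subsection{Propagation of chaos}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Write $\Gamma_\nu$ for the left-hand side, and define
\[
 m=\bE_\nu\phi,\qquad T=\Big(\frac\lambda LI+\Sigma_\nu\Big)^{-1},\qquad g(x)=(\phi(x)-m)^\top T(\phi(x)-m).
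\]
Then $0\le g\le\kappa$ and $\bE_{\mu_*}g\ge\tr(T\Sigma)$. Also $\bE_\nu g=\tr(T\Sigma_\nu)\le\Gamma_\nu$, because $s/(1+s)\le\log(1+s)$. Concavity of $\log\det$ gives
\begin{equation}\label{eq:tangent}
 \Gamma(\lambda)\le\Gamma_\nu+\tr\big(T(\Sigma-\Sigma_\nu)\big)\le\Gamma_\nu+\bE_{\mu_*}g-\bE_\nu g.
\end{equation}
For $0\le s\le\epsilon$ we have $e^{-s}\le1/(1+s)\le1-s/(1+\epsilon)$. Applying this with $s=g/N$ and using Lemma~\ref{lem:gibbs},
\[
 \frac{\bE_\nu g}N+\KL(\nu\|\mu_*)\ge-\log\bE_{\mu_*}e^{-g/N}\ge\frac{\bE_{\mu_*}g}{N(1+\epsilon)}.
\]
Substituting into \eqref{eq:tangent} gives
\[
 \Gamma(\lambda)\le\Gamma_\nu+\epsilon\,\bE_\nu g+(1+\epsilon)N\KL(\nu\|\mu_*)\le(1+\epsilon)\big(\Gamma_\nu+N\KL(\nu\|\mu_*)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos_general}]
Assumption~\ref{as:bounded} holds, and each coordinate of $\phi$ is bounded by $D/\sqrt n$ in absolute value. Write
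\[
 P=\muN_*,\qquad H_i=\KL(P_{1:i}\|\mu_*^{\otimes i}),\qquad U=\frac{S_N}N,\qquad W=\frac N\lambda B(U),\qquad f=\frac{N\Delta_N}\lambda.
\]
By \eqref{eq:partition}, $\rd P/\rd\muprod=e^{f-W}$. Expectations are taken under $P$, and $C$ denotes universal constants.

Suppose first that $\epsilon G>1$. Lemma~\ref{lem:chain} and Theorem~\ref{thm:unbounded} with $r=0$ give
$H_k\le\frac kNH_N\le\frac{kL\tr\Sigma}{2\lambda N}\le k\epsilon\le k\epsilon^2G$,
which suffices. We may therefore assume $\epsilon G\le1$. Then $\epsilon\le1$, and $f\le\Gamma(\lambda)\le G$ by Theorem~\ref{thm:main}.

\emph{Step 1: moments.}
If $Y\ge0$ and $\bE e^Y\le3e^f$, then $P(Y>f+s)\le3e^{-s}$, so $\bE Y^l\le CG^l$ for $l=1,2,4$. This applies to $W$, because $\bE e^W=e^f$. It also applies to $Y=n(S_i)_j^2/(iD^2)$ for $1\le i\le N$ and each coordinate $j$. Indeed, Lemma~\ref{lem:hoeffding} gives $\muprod(Y>s)\le2e^{-2s}$, hence $\bE_{\muprod}e^Y\le3$, and the density of $P$ is at most $e^f$. Averaging over coordinates and using Jensen's inequality, we obtain
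\begin{equation}\label{eq:moments}
 \bE W^4\le CG^4,\qquad\bE\|S_i\|^2\le CiD^2G,\qquad\bE\|U\|^4\le\frac{CD^4G^2}{N^2},\qquad\bE e^{\epsilon W}\le e^{\epsilon f}\le e.
\end{equation}

\emph{Step 2: one particle given all the others.}
Fix $0\le i<N$. Let $q$ be the conditional density of $X^{i+1}$ with respect to $\mu_*$, given all other particles. By convexity and smoothness of $B$,
\[
 q(x)\propto\exp\Big(-\frac N\lambda B\Big(U+\frac{\phi(x)-\phi(X^{i+1})}N\Big)\Big)\propto e^{-V(x)-\eta(x)},
\]
where $V(x)=\lambda^{-1}\nabla B(U)^\top\phi(x)$ and $0\le\eta\le\epsilon/2$. A nonnegative $L$-smooth function satisfies $\|\nabla B\|^2\le2LB$. Hence $|V|\le w:=\sqrt{2\epsilon W}$, and so $|\log q|\le2w+\epsilon$.

Since $\int V\rd\mu_*=0$, Jensen's inequality and Lemma~\ref{lem:hoeffding} give $-\epsilon/2\le\log\int e^{-V-\eta}\rd\mu_*\le w^2/2$. Thus $|\log q+V|\le\epsilon(1+W)$. Using $|e^s-1-s|\le\frac12s^2e^{|s|}$ with $s=\log q$, we get
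\begin{equation}\label{eq:linearize}
 \sup_x|q(x)-1+V(x)|\le\omega:=C\epsilon(1+W)e^{2w}.
\end{equation}
As $8w\le\epsilon W+32$, Cauchy--Schwarz and \eqref{eq:moments} give $\bE\omega^2\le C\epsilon^2G^2$.

\emph{Step 3: one particle given the first $i$.}
Let $\bE_i$ be conditional expectation given $X^1,\dots,X^i$. The corresponding conditional density of $X^{i+1}$ is $\rho=\bE_iq$. Put $\chi=\|\rho-1\|_{L^2(\mu_*)}$ and $m=\int\phi\rho\,\rd\mu_*=\int\phi(\rho-1)\,\rd\mu_*$. Then $\chi$ is finite, $|m_j|\le D\chi/\sqrt n$, and $\|m\|\le D\chi$. Apply $\bE_i$ to $q-1+V$, multiply by $\rho-1$, and integrate. By \eqref{eq:linearize},
\begin{equation}\label{eq:chi}
 \chi^2\le-\frac1\lambda m^\top\bE_i\nabla B(U)+\chi\,\bE_i\omega.
\end{equation}
By exchangeability, $\bar U:=\bE_iU=S_i/N+(1-i/N)m$. Convexity and $\nabla B(0)=0$ imply $m^\top\nabla B((1-i/N)m)\ge0$. Therefore
\[
 -m^\top\nabla B(\bar U)\le\frac{LD\chi}N\|S_i\|.
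\]
Taylor expansion of $\ell_j'$ gives $|\bE_i\partial_jB(U)-\partial_jB(\bar U)|\le\frac12L'\sqrt n\,\bE_iU_j^2$, so
\[
 \big|m^\top\big(\bE_i\nabla B(U)-\nabla B(\bar U)\big)\big|\le\frac{L'D\chi}2\,\bE_i\|U\|^2.
\]
Inserting both estimates into \eqref{eq:chi} yields
\[
 \chi\le\bE_i\omega+\frac{LD}{\lambda N}\|S_i\|+\frac{L'D}{2\lambda}\bE_i\|U\|^2.
\]
Finally, $\int\rho\log\rho\,\rd\mu_*\le\chi^2$. By the chain rule and \eqref{eq:moments},
\[
 H_{i+1}-H_i\le\bE\chi^2\le\frac C{N^2}\Big(\kappa^2G^2+\kappa^2iG+\Big(\frac{L'D^3}\lambda\Big)^2G^2\Big).
\]
Summing over $0\le i<k$ finishes the proof.
\end{proof}

\subsection{Examples}\label{app:examples}

\paragraph{Eigenvalue decay.}
Let $h(x,z)=\tanh(x^\top z)$, $z_j\in[0,1]^d$, and $|\ell_j'|\le M$ on $[-1,1]$. Integration by parts in the optimality condition gives $\lambda d\ge2\lambda'\bE_{\mu_*}\|X\|^2-M\sqrt d\,\bE_{\mu_*}\|X\|$. For $\lambda\le1$, it follows that
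\[
 \bE_{\mu_*}\|X\|^2\le\Lambda:=\frac d{\lambda'}+\frac{M^2d}{4\lambda'^2}.
\]
Partition $[0,1]^d$ into $q^d$ equal cubes. Let $\Pi$ be the orthogonal projection of $\bR^n$ onto the vectors that are constant over the inputs in each cube. Its rank is at most $q^d$. Since $h(x,\cdot)$ is $\|x\|$-Lipschitz and centering does not increase second moments,
\[
 \sum_{j>q^d}\sigma_j\le\bE_{\mu_*}\|(I-\Pi)\phi\|^2\le\frac{d\Lambda}{q^2}.
\]
With $\sigma_j=0$ for $j>n$, this gives $\sigma_{2q^d}\le d\Lambda q^{-d-2}$ for every integer $q\ge1$. Together with $\sigma_1\le1$, we obtain $\sigma_j\le Aj^{-1-2/d}$, where $A$ depends only on $d,M,\lambda'$. Corollary~\ref{cor:rates} now applies with $b=1+2/d$ and $D=2$.

\paragraph{The $N^{-2}$ term is necessary.}
Let $n=d=1$, $\ell_1(a)=\frac L2a^2$, and $h(x,z_1)=\frac D2\tanh(x/s)$ with $s>0$. The Gaussian proportional to $e^{-\lambda'x^2/\lambda}$ minimizes the regularization terms and has zero risk, so it equals $\mu_*$ for every $s$. As $s\to0$, we have $S_N\to\frac D2\sum_i\operatorname{sign}(X^i)$ almost surely. For odd $N$, this limit has absolute value at least $D/2$. Dominated convergence in \eqref{eq:partition} gives
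\[
 \liminf_{s\to0}\Delta_N\ge\frac{LD^2}{8N^2}.
\]
Hence $\Delta_N\ge LD^2/(9N^2)$ for small $s$. On the other hand, $\Sigma\le D^2/4$, so $\Gamma(\lambda)\le\log(1+\kappa/4)$ and $\Gamma(\gamma)\le\log(1+N/3)$. These estimates prove the two tightness claims made after Corollary~\ref{cor:rates}.

\section{Auxiliary results}
We record the standard facts used above.

\begin{lemma}[Gibbs variational principle]\label{lem:gibbs}
For a probability distribution $\pi$ and a finite measurable function $g\ge0$,
\[
 -\log\bE_\pi e^{-g}=\min_P\{\bE_Pg+\KL(P\|\pi)\},
\]
and the unique minimizer is proportional to $e^{-g}\pi$.
\end{lemma}

\begin{lemma}[Chain rule and Han's inequality]\label{lem:chain}
Let $P$ be a law of $N$ particles and $\mu$ a law of one particle.
\begin{enumerate}
\item If $P'$ is the conditional law of the last $N-i$ particles given the first $i$, then
\[
 \KL(P\|\mu^{\otimes N})=\KL(P_{1:i}\|\mu^{\otimes i})+\bE\,\KL(P'\|\mu^{\otimes(N-i)}).
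\]
\item If every one-particle marginal of $P$ equals $\nu$, then $\KL(P\|\mu^{\otimes N})=\KL(P\|\nu^{\otimes N})+N\KL(\nu\|\mu)$.
\item If $P$ is exchangeable, then $\KL(P_{1:k}\|\mu^{\otimes k})\le\frac kN\KL(P\|\mu^{\otimes N})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Hoeffding]\label{lem:hoeffding}
A centered random variable $Y$ with values in an interval of length $D$ satisfies $\bE e^{sY}\le e^{s^2D^2/8}$ for all $s\in\bR$. A sum of $i$ independent such variables exceeds $u>0$ in absolute value with probability at most $2e^{-2u^2/(iD^2)}$.
\end{lemma}

\end{document}
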